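# Testing Topological Properties of Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which topological properties of $n\times n$ binary images can be tested by reading few pixels. We show that testing if an image contains a continuous deformation of a given figure requires $\Omega(n^2)$ queries, even with adaptivity and 2-sided error. This answers, with the best possible bound, Raskhodnikova's question about natural visual properties that are hard to test. The hardness comes from the way the object lies in the plane. Every property that depends only on the homeomorphism type of the object is testable with a number of queries independent of $n$, provided that the objects with the property can be redrawn on a slightly smaller grid.

## 1 Introduction

> The only topologically invariant predicates of finite order are functions of the Euler number.
>
> PERCEPTRONS
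> *Marvin Minsky and Seymour Papert*

Minsky and Papert [12] proved that perceptrons of bounded order cannot recognize connectedness, and then that they recognize almost no topological property at all. Raskhodnikova [14] showed that the first obstacle disappears when an approximate answer suffices: connectedness can be tested by reading a number of pixels that does not depend on the size of the image. We ask whether the second obstacle disappears too. Is every topological property of images testable?

The same paper [14] asks for natural visual properties that are hard to test. The properties known to require a linear number of queries had no geometric meaning, and the one visual example given there had a lower bound of only $\Omega(\sqrt n)$.

The two questions turn out to be related. The topology of a planar object consists of its components, their holes, and the way they are nested. We show that properties of components and holes are testable, and that nesting can make a property as hard to test as possible. The hard property is a basic recognition task: finding a deformed copy of a known figure among other objects.

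### 1.1 Topological Properties in the Pixel Model

A *figure* is a finite subset of $\mathbb Z^2$, whose elements are called black pixels. An $n\times n$ *image* is a figure inside $\{0,\dots,n-1\}^2$. Let $\mathrm{Dist}(X,Y)$ be the number of pixels on which $X$ and $Y$ differ. A *property* $\mathcal P$ is a set of figures, which may depend on $n$. For an image $M$, let $\mathrm{dist}(M,\mathcal P)$ be the minimum of $\mathrm{Dist}(M,N)/n^2$ over $n\times n$ images $N\in\mathcal P$, or 1 if there are none. An *$\varepsilon$-test* queries pixels of $M$ and, with probability at least $2/3$, accepts if $M\in\mathcal P$ and rejects if $\mathrm{dist}(M,\mathcal P)\ge\varepsilon$.

As in [14], *components* of a figure are defined by horizontal and vertical adjacency. A *hole* of a component $Q$ is a bounded 8-component of $\mathbb Z^2\setminus Q$, where 8-components also use diagonal adjacency. We say that $Q$ *surrounds* everything in its holes.

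To view a figure as a subset of the plane, join adjacent black pixels by segments, fill the unit squares with four black corners, and thicken the result by $1/4$. Two figures are *homeomorphic* if these sets are. They are *deformations* of each other if a homeomorphism of the whole plane maps one set onto the other. We use the following standard facts of digital and planar topology (see [10] for background).

- **(T1)** The total number of holes of the components of $X$ is the number of bounded 8-components of $\mathbb Z^2\setminus X$. Also, #components − #holes = #pixels − #adjacent pairs + #black $2\times2$ squares.
- **(T2)** Two figures are homeomorphic if and only if, for every $h$, they have equally many components with $h$ holes.
- **(T3)** A deformation induces a bijection of components that preserves numbers of holes and the relation "surrounds". Rearranging parts of a figure that lie in disjoint squares with white borders is a deformation.

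A property is *topological* if it is closed under deformation, as in [12]. It is *intrinsic* if it is closed under homeomorphism. A figure *contains* $F$ if some union of its components is a deformation of $F$. Containing $F$ is a topological property.

### 1.2 Our Results

We prove that, for an absolute constant $\varepsilon_0>0$ and suitable figures $F_n$, every $\varepsilon_0$-test for containing $F_n$ makes $\Omega(n^2)$ queries (Theorem 1). The test knows $F_n$, and may be adaptive and have 2-sided error. Even testing if the whole image is a deformation of a known figure requires $\Omega(n/\sqrt{\log n})$ queries (Theorem 2).

Call an $n\times n$ image *$\eta$-loose* if it is homeomorphic to an image of side at most $(1-\eta)n$. Images with a white margin are loose. For large $n$, so is every image with at most $n^2/20$ components and holes in total. For every intrinsic property we give a nonadaptive algorithm that accepts its $\eta$-loose members and rejects all $\varepsilon$-far images, with query complexity depending only on $\varepsilon$ and $\eta$ (Theorem 3). The algorithm also approximates the distance. Its query complexity is polynomial in $1/(\varepsilon\eta)$ for every property of the number of components and the number of holes.

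If corrections may use a thin margin outside the image, looseness is not needed, and all intrinsic properties are testable (Corollary 1). The lower bounds hold in that setting too.

### 1.3 Related Results in Property Testing

The connectedness test of [14] was improved in [6]. Berman, Murzabulatov and Raskhodnikova [5] approximate the distance to connectedness by drawing a grid on the image and repairing each square separately. Our algorithm starts from this idea. The new difficulty is to restore an arbitrary homeomorphism type exactly.

General testability results are known for hereditary properties of matrices [1], and tolerant testability is characterized for earthmover resilient properties [3]. Connectedness belongs to neither class [3].

Korman, Reichman and Tsur [11] show that matching two images by an affine map takes $\tilde\Theta(n)$ queries. To our knowledge, their $\Omega(n)$ is the largest previous lower bound for a natural problem on binary images. Properties defined by forbidden patterns of constant size are testable with $O(n)$ queries [2]. The linear lower bounds of [4, 7] use the expansion of random linear equations, and we borrow that tool in Lemma 4.

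Newman and Sohler [13] proved that every property of bounded degree planar graphs is testable. In their model, an edge may be added between any two vertices at unit cost, so the result does not transfer to images. Theorem 3 is a counterpart of their theorem for homeomorphism, and Theorem 1 shows that there is none for deformation.

### 1.4 Related Results in Topology and Tree Matching

Elek [8] estimates Betti numbers of bounded degree complexes from local samples. Such estimates do not determine how many pixels must be changed to reach a given type.

The relation "surrounds" arranges components into a forest, so containing a figure is a form of unordered tree inclusion. That problem is NP-complete [9]. NP-hardness does not by itself give a testing lower bound, because erasing a sparse grid destroys all nesting at large scales, and new nesting is cheap to draw. Lemma 1 deals with this difficulty.

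## 2 Testing if an Image Contains a Given Figure

We write random words in a script that survives deformation. The figure $F_n$ is a list of words. The input superimposes several words in each location, and $F_n$ can be extracted from it only if a hidden formula is almost satisfiable.

Throughout this section $n$ is sufficiently large and logarithms are base 2. Set
$$\delta=2^{-15},\qquad \Delta=4^{16},\qquad q=9\cdot 2^{200/\delta^2},\qquad s=4q+10,$$
and let $\ell$ be the power of 4 with $2\log n\le \ell<8\log n$.

For $a\in[q]$, the *letter* $a$ is a black rectangle of height 3 and width $2a+3$ with $a+1$ one-pixel holes in its middle row. A *frame* is the black outline of a square. Frames have one hole, and letters have at least two.

A *block* of level $j$ is a square of side $2^js-4$ whose outermost layer of pixels is white and whose next layer is a frame. For $j\geq1$, the rest is a $2\times2$ array of blocks of level $j-1$. A block of level 0 is a *leaf*. Its third layer is white, and the rest is divided into $q$ shelves of height 4. Shelf $a$ is either empty or holds the letter $a$ in its lower left corner.

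A block with $k$ leaves has fewer than $2k$ frames, with fewer than $8sk$ pixels in total. A *slot* is a block with $\ell$ leaves. A *page* is a block with $\Delta\ell$ leaves, so it contains $\Delta$ slots.

Fix a set of at most $n^2$ *names*. Each name $u$ has a length $\ell_u\in\{\ell,\Delta\ell\}$ and a *word* $w_u\in[q]^{\ell_u}$, chosen uniformly and independently. A *template* is a union of disjoint named blocks. A block named $u$ has $\ell_u$ leaves, and its $p$th leaf holds only the letter $w_u(p)$.

A *layout* is a placement of disjoint blocks in the $n\times n$ square in which each leaf is either *wild* or is assigned at most 9 pairs $(u,p)$. The layout and the words determine an image $H$. A wild leaf holds all letters, and any other leaf holds the letters $w_u(p)$ of its pairs. A leaf *serves* $u$ if it is wild or has a pair with name $u$.

Lemma 1 says that a small modification of $H$ cannot assemble many words in places where they were not written.

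**Lemma 1.** *Fix a layout with $L$ leaves. With probability at least $1-1/n$ over the words, the following holds for every template $F$ with at most $L$ leaves. If some figure $Z$ with $\mathrm{Dist}(Z,H)\le\delta L/10$ contains $F$, then there is an injective map $\varphi$ from all but at most $3\delta L$ leaves of $F$ to leaves of $H$ such that*

*(a) leaves of a block named $u$ are mapped to leaves that serve $u$;*

*(b) leaves of the same named block are mapped within distance $O(\log n)$ of each other.*

*Proof.* We first construct a map for arbitrary words. Let $D=\mathrm{Dist}(Z,H)$. For a component $Q$ of $F$, let $Q'$ be the component of $Z$ that corresponds to it by (T3).

A component of $H$ or $Z$ that avoids the changed pixels and their neighbors is a component of both figures. Call the common components *old*. Each of $H$ and $Z$ has at most $5D$ components that are not old.

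If $f$ is a frame of $F$, then $f'$ has one hole, so it is disjoint from all old letters. Each of its pixels is therefore a frame pixel of $H$, a changed pixel, or a pixel of a letter of $H$ that is not old. Summing over the frames of $F$,
$$\sum_f|f'|\le 8sL+D+5D(6q+9)\le 9sL .$$
Call a block named $u$ *tame* if its frames contribute at most $9s\ell_u/\delta$ to this sum. The other named blocks have at most $\delta L$ leaves in total.

Consider a leaf $p$ of a tame block named $u$, with frame $f$ and letter $a$. If $f'$ and $a'$ are old, then $a'$ is a copy of the letter $w_u(p)$ in $H$. Let $\varphi(p)$ be the leaf holding it. Since $f'$ is a frame of $H$ that surrounds $a'$, it surrounds all letters of that leaf. But $f$ surrounds only one letter of $F$, so $\varphi$ is injective.

The map is undefined on at most $\delta L+5D$ leaves. It satisfies (b), because everything surrounded by a component $f'$ lies in its bounding box, which has side at most $|f'|$.

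Next we count the possible nonempty restrictions of $\varphi$ to a tame block named $u$. Divide the plane into $s\times s$ grid squares. For each frame $f$ of the block, let $z_f$ be a grid square that meets $f'$, and let $d_f=\lceil |f'|/s\rceil$. Then $\sum_f d_f\le T$, where $T=11\ell_u/\delta$. Everything surrounded by $f'$ lies in the $(2d_f+1)^2\le 9^{d_f}$ grid squares around $z_f$. The restriction is determined by the following choices.

1. Choose the positive integers $d_f$, in at most $2^T$ ways.
2. Choose $z_f$ for the outermost frame. Since $f'$ surrounds a pixel of the image, there are at most $n^29^T$ ways.
3. Going from the outside in, for each non-leaf frame $f$ choose the grid squares of its four child frames, in at most $9^{4d_f}$ ways.
4. For each leaf, with frame $f$, choose its value or leave it undefined. A grid square meets at most 15 leaves of $H$, so there are at most $16\cdot9^{d_f}\le9^{4d_f}$ ways.

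Hence the restriction belongs to a family $\Phi_u$ of at most $n^22^T9^{5T}\le n^22^{187\ell_u/\delta}$ partial maps. This family depends only on the layout.

Now we use the randomness of the words. Fix $u$, a map $\psi\in\Phi_u$, and a set of at least $\delta\ell_u$ positions $p$ at which $\psi(p)$ is defined and does not serve $u$. Each such leaf holds at most 9 letters, and they are independent of $w_u$. So the probability that $\psi(p)$ holds $w_u(p)$ for all these $p$ is at most $(9/q)^{\delta\ell_u}=2^{-200\ell_u/\delta}$. By the union bound, the probability that this happens for some choice is at most
$$\sum_u n^2\,2^{187\ell_u/\delta}\,2^{\ell_u}\,2^{-200\ell_u/\delta}\le n^42^{-12\ell/\delta}\le 1/n .$$
Otherwise, (a) fails for at most a $\delta$ fraction of the leaves of each tame block. Remove them from the domain. The map is now undefined on at most $2\delta L+5D\le3\delta L$ leaves. □

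We now describe the hard instances. The image has room for a $G\times G$ array of pages, where $G=\lfloor n/(s\sqrt{\Delta\ell})\rfloor$. Take four consecutive horizontal bands of this array, each with room for $m=G\lfloor G/4\rfloor=\Theta(n^2/\log n)$ pages.

The names are the $2m$ literals over variables $x_1,\dots,x_m$, each of length $\ell$, and $m$ *locks* $\lambda_1,\dots,\lambda_m$, each of length $\Delta\ell$. The template $F_n$ consists of one page for each lock and $\Delta$ slots for each literal. A *formula* is a sequence of $\Delta m$ clauses, each a sequence of 9 literals.

> **LAYOUT OF THE IMAGE $H_\Psi$**
>
> Given a formula $\Psi$,
>
> 1. Put a page for each literal $x_i$ in the first band, and a page for each $\neg x_i$ in the fourth. In the page of $y\in\{x_i,\neg x_i\}$, assign $(\lambda_i,p)$ to the $p$th leaf of the page and $(y,p)$ to the $p$th leaf of each slot.
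> 2. Put $m$ pages in the second band, giving one slot to each clause. In the slot of $(y_1,\dots,y_9)$, assign $(y_1,p),\dots,(y_9,p)$ to the $p$th leaf.
> 3. Put $\lceil2^{-12}m\rceil$ pages of wild leaves in the third band.

Let $\Lambda=\Delta\ell m=\Theta(n^2)$. Then $F_n$ has $3\Lambda$ leaves, and the layout has $L$ leaves with $3\Lambda\le L\le4\Lambda$.

We use two standard distributions on formulas. Under $\mathcal D_{\rm no}$, all literals are uniform and independent. Under $\mathcal D_{\rm yes}$, first choose uniform signs $\sigma(x_i)=\pm1$, and set $\sigma(\neg x_i)=-\sigma(x_i)$. Then choose each clause independently and uniformly subject to $\prod_{i=1}^9\sigma(y_i)=1$. Call $y$ true if $\sigma(y)=1$. Since 9 is odd, every clause then has a true literal.

**Lemma 2.** *For any words, $H_\Psi$ contains $F_n$ with probability at least $15/16$ over $\Psi\sim\mathcal D_{\rm yes}$.*

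*Proof.* We select blocks of $F_n$ from $H_\Psi$ and discard all other components, which suffices by (T3). From the page of each true literal, take the lock. From the page of each false literal, take the $\Delta$ slots of that literal. From the slot of each clause, take its first true literal, unless $\Delta$ slots of that literal have been taken already.

Given $\sigma$, the number of clauses offering a fixed true literal is binomial with mean $\Delta$ and variance at most $\Delta$. So the expected number of slots still missing is at most $m\sqrt\Delta=2^{-16}\Delta m$. By Markov's inequality, with probability at least $15/16$ at most $2^{-12}\Delta m$ are missing. The wild pages supply them. □

**Lemma 3.** *Suppose that every assignment falsifies at least $2^{-10}\Delta m$ clauses of $\Psi$, and that the conclusion of Lemma 1 holds for its layout. Then every figure containing $F_n$ differs from $H_\Psi$ in more than $\delta L/10$ pixels.*

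*Proof.* Suppose not, and take the map $\varphi$ of Lemma 1. The first and fourth bands are at distance $\Omega(n)$. By (b), the leaves of $\lambda_i$ are mapped into at most one of the pages of $x_i$ and $\neg x_i$. Declare the literal of that page true, choosing arbitrarily if neither page is used.

The locks and the true literals have $2\Lambda$ leaves in $F_n$. By (a), these can be mapped only to pages of true literals, slots of satisfied clauses, and wild pages. Those have at most $\Lambda+(1-2^{-10})\Lambda+2^{-11}\Lambda$ leaves. Since $\varphi$ is injective, it is undefined on at least $2^{-11}\Lambda\ge4\delta L$ leaves, a contradiction. □

It remains to show that the distributions are hard to distinguish. There are only $\Theta(n^2/\log n)$ clauses, so we must show that an algorithm needs $\Omega(\log n)$ queries in each of $\Omega(m)$ clauses.

Let $r=\lfloor\log m/(4\log q)\rfloor$ and $c=2^{-18}/\Delta$. Call the words *spread* if every choice of letters in at most $r$ positions agrees with the words of at least $m^{3/4}$ literals. There are at most $(q+1)^\ell=n^{O(1)}$ such choices, and each has at least $2m^{3/4}$ agreeing literals in expectation. By the Chernoff bound, the words are spread with probability $1-o(1)$.

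**Lemma 4.** *If the words are spread, every algorithm making at most $cmr$ queries to $H_\Psi$ satisfies*
$$\Pr_{\mathcal D_{\rm yes}}[\text{reject}]\ge\Pr_{\mathcal D_{\rm no}}[\text{reject}]-o(1).$$

*Proof.* Call a formula *expanding* if, in every nonempty set of at most $cm$ clauses, at least five variables occur exactly once. If $j$ clauses violate this condition, they involve at most $4.5j+2$ variables. Then at least $2j$ of their $9j$ occurrences repeat an earlier variable. So under $\mathcal D_{\rm no}$ the formula fails to be expanding with probability at most
$$\sum_{1\le j\le cm}\binom{\Delta m}{j}2^{9j}\Big(\frac{9j}{m}\Big)^{2j}\le\sum_{1\le j\le cm}\Big(\frac{2^{17}\Delta j}{m}\Big)^j=O(1/m).$$

We may assume that the algorithm is deterministic. Only the leaves of clause slots depend on $\Psi$, and there we give the algorithm extra information. A query in the $p$th leaf of the clause $(y_1,\dots,y_9)$ returns $(w_{y_1}(p),\dots,w_{y_9}(p))$. The $r$th query to a clause *opens* it, revealing all its literals. At most $cm$ clauses are opened.

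Fix a transcript produced by some expanding formula. The formulas that produce it form a product set, in which the $i$th literal of clause $e$ ranges over a set $A_{e,i}$. This set is a singleton if $e$ is open, and has at least $m^{3/4}$ elements otherwise.

Write $\sigma(A)$ for the average of $\sigma$ over $A$, and put $\chi_e=\prod_{i=1}^9\sigma(A_{e,i})$. Given $\sigma$, a clause under $\mathcal D_{\rm yes}$ has density $1+\prod_i\sigma(y_i)$ relative to the uniform distribution. Hence
$$\frac{\Pr_{\mathcal D_{\rm yes}}[\text{transcript}]}{\Pr_{\mathcal D_{\rm no}}[\text{transcript}]}=\mathbb E_\sigma\prod_e(1+\chi_e).\tag{1}$$

Let $\rho(\sigma)=\prod_{e\text{ open}}(1+\chi_e)\ge0$, and multiply this product out. Since the formula is expanding, each term other than 1 is, up to sign, a product of at least five distinct variables. Therefore $\rho$ is a probability density under which the signs $\sigma(x_i)$ are uniform and 4-wise independent.

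For any set $A$ of literals, $|A|\sigma(A)$ is a signed sum of at most $|A|$ distinct variables. So $\mathbb E_\rho\,\sigma(A)^4\le3/|A|^2$. For an unopened clause, apply Hölder's inequality to four factors of $\chi_e$ and bound the others by 1. This gives $\mathbb E_\rho|\chi_e|\le3m^{-3/2}$. The ratio (1) is thus
$$\mathbb E_\rho\prod_{e\text{ unopened}}(1+\chi_e)\ \ge\ 1-\sum_{e\text{ unopened}}\mathbb E_\rho|\chi_e|\ \ge\ 1-\frac{3\Delta}{\sqrt m}.$$
Summing over the rejecting transcripts of expanding formulas proves the lemma. □

**Theorem 1.** *There is a constant $\varepsilon_0>0$ and, for all large $n$, an $n\times n$ image $F_n$ such that every $\varepsilon_0$-test for containing $F_n$ makes $\Omega(n^2)$ queries.*

*Proof.* By Lemma 1 and Markov's inequality, we can fix spread words for which the conclusion of Lemma 1 holds with probability $1-o(1)$ over $\Psi\sim\mathcal D_{\rm no}$. This fixes $F_n$, which fits in three bands.

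Under $\mathcal D_{\rm no}$, a fixed assignment falsifies each clause independently with probability $2^{-9}$. By the Chernoff and union bounds, some assignment falsifies fewer than $2^{-10}\Delta m$ clauses with probability at most $2^m\exp(-2^{-12}\Delta m)=o(1)$.

Choose a constant $\varepsilon_0>0$ with $\varepsilon_0n^2\le\delta L/10$. By Lemma 3, an $\varepsilon_0$-test rejects with probability at least $2/3-o(1)$ under $\mathcal D_{\rm no}$. By Lemma 2, it rejects with probability at most $1/3+1/16$ under $\mathcal D_{\rm yes}$. By Lemma 4, it makes more than $cmr=\Omega(n^2)$ queries. □

Lemma 1 also shows that a single deformation class can be hard to test.

**Theorem 2.** *There is a constant $\varepsilon_1>0$ and, for all large $n$, an $n\times n$ image $F'_n$ such that every $\varepsilon_1$-test for being a deformation of $F'_n$ makes $\Omega(n/\sqrt{\log n})$ queries.*

*Proof.* Fill the image with $k=\Theta(n^2/\log n)$ slots, so that $L=k\ell=\Theta(n^2)$. Take $k$ names of length $\ell$, and let $F'_n$ have one slot for each name. If the words are written in the slots in uniformly random order, the image is a deformation of $F'_n$.

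Suppose instead that each slot gets the word of an independent uniform name. With probability $1-o(1)$, at least $k/4$ names are absent, and then no map as in Lemma 1 exists. So, for suitable fixed words, the image is with probability $1-o(1)$ at distance more than $\delta L/10$ from every deformation of $F'_n$. Distinguishing sampling with and without replacement requires looking at $\Omega(\sqrt k)$ slots. □

The figure $Z$ in Lemma 1 may lie anywhere in $\mathbb Z^2$. Both lower bounds therefore persist if corrections may leave the image, or if inputs are promised to have a wide white margin.

## 3 Testing Intrinsic Properties

The algorithm divides the image into cells and estimates the cost of turning them into standard tiles that carry the right supply of components and holes. We show that every image is close to such a tiling. Conversely, an approximately right supply can be assembled into exactly the right type, wherever the tiles lie, as long as a few tiles are empty. Looseness provides the empty tiles.

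The parameters of Section 2 are no longer in use. Fix $\varepsilon,\eta\in(0,1)$, and set $\delta=1/\lceil10^6/(\varepsilon\eta)\rceil$ and $J=2/\delta$. Define *scales* $K_0,\dots,K_{J-1}$ by
$$A_0=1,\qquad K_j=20A_j/\delta,\qquad A_{j+1}=K_j^4/\delta .$$
At scale $K$, put $D=K^2+4$ and $\gamma=\delta/(6D^3)$. We assume $n\ge KD/\gamma$ at every scale used. Otherwise the algorithm reads the whole image and outputs the exact distance.

The *weight* $w(X)$ of a figure is its number of components plus its number of holes. A component $Q$ has $w(Q)\le|Q|$. Indeed, for each hole take the pixel just above one of its topmost pixels. These are distinct pixels of $Q$, and none of them is a lowest pixel of $Q$.

At scale $K$, divide the image into $C=\lfloor n/K\rfloor^2$ *cells* of side $K$ and fewer than $2Kn$ leftover pixels. Number the layers of a cell $1,2,\dots$ from the outside. The *core* of the cell consists of layers 4 and higher. Its *track* is layer 2 without the upper right corner, and has no hole. Let $\Gamma$ be the set of pixels of $\mathbb Z^2$ outside all cores.

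A *tile* is a coloring of a cell whose black pixels in layers 1 and 2 are exactly the track. The component containing the track is the *trunk*, and the others are *islands*. A tile is *blank* if only its track is black.

The *signature* of a tile is the vector $(t,b,e)$, where $t=(t_0,\dots,t_{K^2})$. Here $t_h$ is the number of islands with $h$ holes, $b$ is the number of holes of the trunk, and $e$ is 1 for the blank tile and 0 otherwise. A *mosaic* is an image with a tile in each cell and white leftover pixels. Its signature is the sum of those of its tiles. The weight of a signature is $w(t,b)=b+\sum_h(h+1)t_h$. Each tile contributes at most $K^2$ to it.

Call a component *heavy* if it has more than $K^2$ holes. A real vector $(t,b,e)$ *fits* an image $N$ if the following hold.

- **(F1)** Each $t_h$ is at most the number of components of $N$ with $h$ holes, and $b$ is at most the total number of holes of its heavy components.
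- **(F2)** $w(t,b)\ge w(N)-4\delta n^2$.
- **(F3)** $N$ has at most $2\delta n^2/K^2$ heavy components.
- **(F4)** $e\ge\varepsilon\eta n^2/(8K^2)$.

For a cell $c$ and a tile $T$, let $v(c,T)\in[0,K^2]^D$ consist of the number of pixels of $c$ on which the input $M$ differs from $T$, followed by the signature of $T$. Let $V_c$ be the convex hull of these vectors over all $T$. It depends only on the pixels of $M$ in $c$. Let $V=\sum_cV_c$ be the Minkowski sum. For a mosaic $X$ with tiles $T_c$, put $v(X)=\sum_cv(c,T_c)\in V$. Distances between vectors are in the $\ell_\infty$ norm.

> **DISTANCE ESTIMATOR $E(\mathcal P,\varepsilon,\eta)$**
>
> Given access to an $n\times n$ image $M$,
>
> 1. At each scale, read $S=\Theta(\gamma^{-2}D\log(1/\gamma))$ independent uniform cells $c_1,\dots,c_S$. Let $\tilde V=\frac CS\sum_iV_{c_i}$.
> 2. Find the least $x$ such that, at some scale, there is a vector $(x,t,b,e)$ within $\gamma n^2$ of $\tilde V$ for which $(t,b,e)$ fits a nonempty $n\times n$ image in $\mathcal P$. Let $\hat d=\min(1,x/n^2)$, or $\hat d=1$ if there is no such $x$.
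> 3. If the empty figure is in $\mathcal P$, estimate the fraction of black pixels from $\Theta(1/\varepsilon^2)$ samples. Replace $\hat d$ by this estimate if it is smaller.
> 4. Output $\hat d$.

Lemmas 5 and 6 turn an image into a mosaic. Lemma 7 goes in the other direction, and Lemma 8 justifies the sampling.

**Lemma 5.** *Every image $Y$ is within distance $20n^2/K$ of a mosaic with the following properties. Its islands are the components of $Y$ that avoid $\Gamma$. Its signature has weight at least $w(Y)-20n^2/K$. The holes of its trunks can be charged to the components of $Y$ that meet $\Gamma$, so that none is charged more holes than it has. Cells that are white in $Y$ are blank.*

*Proof.* Erase $Y\cap\Gamma$ and draw all tracks. Call a component of $Y\setminus\Gamma$ a *piece* if it is not a component of $Y$. Each piece has a pixel in layer 4. Join the piece to the track by one black *link* in layer 3, next to such a pixel.

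Two links are never adjacent, since their neighbors in layer 4 would then lie in the same piece. So each link has exactly two black neighbors and lies in no black $2\times2$ square. By (T1), a trunk has as many holes as its pieces together.

The set $\Gamma$ is connected and unbounded. By (T1), erasing $\Gamma$ from a figure therefore creates no holes. It destroys only those bounded white 8-components that meet or touch $\Gamma$. Applied to each component of $Y$ separately, this gives the charging.

Applied to all of $Y$, it shows that the weight lost is at most the number of pixels in layers 1 to 4 or left over. This number is at most $16KC+2Kn\le20n^2/K$. It also bounds the number of changed pixels. □

**Lemma 6.** *Let $N$ and $N'$ be homeomorphic $n\times n$ images. At some scale, (F3) holds, and each of the two images is within distance $4\delta n^2$ of a mosaic whose signature satisfies (F1) and (F2). Cells that are white in the image are blank in its mosaic.*

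*Proof.* Call a component *medium* for $j$ if it has more than $A_j$ and at most $A_{j+1}$ pixels. In each image, fewer than $1/\delta$ values of $j$ have more than $\delta n^2$ pixels in medium components. Choose $j<J$ for which this happens in neither image, and let $K=K_j$. By (T2), the conditions are the same for $N$ and $N'$, so it suffices to treat $N$.

A heavy component has more than $K^2>A_j$ pixels. At most $\delta n^2/K^2$ heavy components are medium, and at most $\delta n^2/K^4$ components have more than $A_{j+1}$ pixels. This proves (F3).

Erase the medium components. Also erase the components with at most $A_j$ pixels that meet $\Gamma$. These lie in the first $A_j+3$ layers of cells and the leftover pixels, so they have at most $20A_jn^2/K=\delta n^2$ pixels. Apply Lemma 5 to what remains.

Every charged component has more than $A_{j+1}$ pixels. So at most $K^2\cdot\delta n^2/K^4=\delta n^2/K^2$ holes are charged to components that are not heavy. Make every tile with such a hole blank. Now (F1) holds.

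Each of the four steps changes at most $\delta n^2$ pixels and loses weight at most $\delta n^2$. This gives (F2) and the distance bound. □

**Lemma 7.** *Let $X$ be a mosaic with signature $(t,b,e)$. Let $h_1,\dots,h_r$ and $g_1,\dots,g_{r'}$ be nonnegative integers such that, for some $\theta$,*
$$1\le r\le\theta,\qquad b\le\sum_ih_i,\qquad \sum_ih_i-b+\sum_i(g_i+1)\le\theta K^2,\qquad e\ge10^4\theta .$$
*Then $X$ is within distance $3\cdot10^4\theta K^2+2C$ of an image whose components are copies of the islands of $X$ and, for each entry of the two lists, one further component with that many holes.*

*Proof.* A core contains a square array of $\kappa=\lfloor(K-6)/4\rfloor^2\ge K^2/20$ squares of side 4. Order them along a *snake*, that is, row by row in alternating directions. To draw a component with $h\ge1$ holes, put $3\times3$ rings in the lower left corners of $h$ consecutive squares. Join consecutive rings by one pixel between the midpoints of their facing sides. For $h=0$, draw one pixel in one square. By linking such a chain of rings to the track, we can also make a trunk with any number of holes up to $\kappa$.

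Move all entries $g_i\ge\kappa$ to the first list. Now $r\le21\theta$, and the other inequalities still hold. Draw the remaining entries $g_i$ one after another, starting a new core whenever the next one does not fit. This takes at most $2\theta K^2/\kappa+1\le41\theta$ cores. We find cells for them below.

Order the cells along a snake. Swap tiles so that the last $\lfloor10^4\theta\rfloor$ cells are blank, and call these cells *spare*. We go through the cells in order and assign them to the entries $h_1,\dots,h_r$ in turn. Let $\rho$ be the number of holes that the current entry still needs.

- If the cell is not spare and its trunk has at most $\rho$ holes, keep its tile.
- Otherwise *rebuild* the cell: give it a tile with no islands and a trunk with $\min(\rho,\kappa)$ holes.

In both cases, assign the cell to the current entry and subtract the holes of its trunk from $\rho$. When a rebuilding leaves $\rho=0$, the entry is finished and we move to the next one.

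Let the *demand* be $\rho$ plus the sum of the later entries. Let the *supply* be the number of holes in the trunks of unprocessed cells. Initially, demand minus supply lies in $[0,\theta K^2]$. Keeping a tile does not change this difference. Rebuilding a non-spare cell increases it, by less than $K^2$. In particular, the last entry never causes a non-spare cell to be rebuilt, so the process reaches the spare cells.

A non-spare cell is rebuilt only when $\rho<K^2\le20\kappa$. This happens at most 20 times per entry, and at most $420\theta$ times in all. On reaching the spare cells, the demand is therefore at most $421\theta K^2$. Each spare cell reduces it by $\kappa$ or finishes an entry. So all entries are finished after at most $8420\theta+21\theta$ spare cells.

More than $461\theta$ spare cells remain. Copy the islands of each rebuilt non-spare cell into one of them, and use at most $41\theta$ others for the second list. The trunks of all remaining spare cells have no holes. Assign these cells to the last entry.

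Finally, whenever two consecutive cells are assigned to the same entry, join their tracks by two black pixels across the middle of their common side. By (T1), the trunks assigned to $h_i$ become one component with exactly $h_i$ holes. We have changed at most $2\cdot10^4\theta+420\theta$ cells and $2C$ further pixels. □

The chains of rings in this proof also show that, for large $n$, every image of weight at most $n^2/20$ is $0.1$-loose.

**Lemma 8.** *Fix a scale. Every point of $V$ is within $\gamma n^2$ of $v(X)$ for some mosaic $X$. With probability at least $1-1/(4J)$, the Hausdorff distance between $V$ and $\tilde V$ is at most $\gamma n^2$.*

*Proof.* A point of $V$ is the expectation of $v(X)$ for a random mosaic with independent tiles. The variances of the coordinates sum to at most $DCK^4\le DK^2n^2\le(\gamma n^2)^2$. So some outcome is within $\gamma n^2$ of the expectation.

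The Hausdorff distance between the two convex sets is the maximum, over $\|u\|_1\le1$, of
$$\Big|\max_{z\in V}u\cdot z-\max_{z\in\tilde V}u\cdot z\Big|.$$
For fixed $u$, the second term is an average of $S$ independent variables in $[-n^2,n^2]$, and the first is its expectation. By Hoeffding's inequality, they differ by more than $\gamma n^2/2$ with probability at most $2\exp(-\gamma^2S/8)$. Both terms are $n^2$-Lipschitz in $u$ for the $\ell_1$ norm. A union bound over a $\gamma/4$-net of size at most $(12/\gamma)^D$ completes the proof. □

**Theorem 3.** *Let $\mathcal P$ be an intrinsic property, and let $\mathcal P_\eta$ be the set of its $\eta$-loose images. Algorithm $E$ is nonadaptive, makes $2^{2^{O(1/(\varepsilon\eta))}}$ queries, and with probability at least $2/3$ outputs $\hat d$ such that*
$$\mathrm{dist}(M,\mathcal P)-\varepsilon\ \le\ \hat d\ \le\ \mathrm{dist}(M,\mathcal P_\eta)+\varepsilon .$$
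*If $\mathcal P$ depends only on the number of components and the total number of holes, then $\mathrm{poly}(1/(\varepsilon\eta))$ queries suffice.*

*Proof.* The number of queries is polynomial in $K_{J-1}$, and $K_{j+1}\le K_j^6$. This gives the query bound. With probability at least $2/3$, the event of Lemma 8 holds at all scales and the estimate in step 3 is accurate within $\varepsilon$. Assume this. Step 3 accounts for the empty figure in both inequalities, so we consider only nonempty members of $\mathcal P$.

*Upper bound on $\hat d$.* Let $N\in\mathcal P_\eta$. Let $N'$ be a homeomorphic image inside the lower left square of side $(1-\eta)n$. Take the scale and the mosaics $X,X'$ given by Lemma 6. The mosaic $X'$ has at least $(\eta n/K-2)(n/K-1)\ge\eta n^2/(2K^2)$ blank tiles. Consider the point
$$(x,t,b,e)=\Big(1-\frac\varepsilon4\Big)v(X)+\frac\varepsilon4\,v(X')\in V .$$
Conditions (F1) and (F2) are linear and hold for both mosaics. Condition (F3) holds by Lemma 6, and $X'$ supplies (F4). So $(t,b,e)$ fits $N$, and step 2 considers this point. Its first coordinate is at most $\mathrm{Dist}(M,N)+4\delta n^2+\varepsilon n^2/4$. Hence $\hat d\le\mathrm{Dist}(M,N)/n^2+\varepsilon$.

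*Lower bound on $\hat d$.* Suppose step 2 uses a vector $(x,t,b,e)$ and an image $N\in\mathcal P$. By Lemma 8, some mosaic $X$ has $v(X)$ within $3\gamma n^2$ of this vector. Its signature violates the inequalities of (F1) by at most $6\gamma D^2n^2$ in total, and has weight at least $w(N)-5\delta n^2$.

While an inequality of (F1) is violated, make blank a tile that contributes to it. Each such step reduces the total violation by at least 1. If the number of islands then equals the number of components of $N$, make blank one more tile that has an island.

These steps change at most $(6\gamma D^2n^2+1)K^2\le2\delta n^2$ pixels and lose at most that much weight. Set $\theta=7\delta n^2/K^2$. The new signature satisfies (F1) and has weight at least $w(N)-\theta K^2$. By (F4), the number of blank tiles is at least $(\varepsilon\eta/8-\delta)n^2/K^2\ge10^4\theta$.

By (F1), we can match the islands to distinct components of $N$ with the same numbers of holes. At least one component stays unmatched. Let the first list consist of the numbers of holes of the heavy components. If there are none, the trunks have no holes, and we use any one unmatched component instead. Let the second list describe all other unmatched components.

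By (F1), (F3) and the bound on the weight, Lemma 7 applies. It produces an image homeomorphic to $N$, and hence in $\mathcal P$. The distance from $M$ to this image is at most
$$x+3\gamma n^2+2Kn+2\delta n^2+21\cdot10^4\delta n^2+2C\ \le\ x+\varepsilon n^2 .$$

*Properties of the numbers of components and holes.* Let $\beta_0$ and $\beta_1$ denote these numbers for $N$. Use only the scale $K_0=20/\delta$, drop (F3), and replace (F1) by
$$\sum_ht_h\le\beta_0,\qquad b+\sum_hh\,t_h\le\beta_1 .$$
In the upper bound, Lemma 5 now gives the required mosaics directly. In the lower bound, each of the two inequalities is violated by at most $3\gamma D^2n^2$, so we make tiles blank as before. For the resulting signature, let the first list have the single entry $\beta_1-\sum_hh\,t_h$. Let the second consist of $\beta_0-1-\sum_ht_h$ zeros. Lemma 7 gives an image with $\beta_0$ components and $\beta_1$ holes, within the same distance bound. The number of queries is polynomial in $1/\delta$. □

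**Corollary 1.** *For every intrinsic property $\mathcal P$, a number of queries depending only on $\varepsilon$ suffices to distinguish images in $\mathcal P$ from images that differ in at least $\varepsilon n^2$ pixels from every image of side $n+\lceil\varepsilon n\rceil$ in $\mathcal P$.*

*Proof.* Pad the input with white pixels to side $n+\lceil\varepsilon n\rceil\le2n$. An input in $\mathcal P$ becomes $\varepsilon/2$-loose. An input of the second kind becomes $\varepsilon/4$-far from $\mathcal P$. Run $E(\mathcal P,\varepsilon/10,\varepsilon/2)$ and accept if $\hat d\le\varepsilon/10$. □

## 4 Conclusion and Open Problems

**Recognition without Clutter.** Theorem 1 uses the extra components in the image to hide the assignment. For testing if the whole image is a deformation of a known figure, Theorem 2 leaves a gap between $n/\sqrt{\log n}$ and $n^2$. It would be interesting to know if this problem always has a sublinear test. Our hard figures are chosen at random and our constants are tiny. Explicit figures that are hard for moderate $\varepsilon$ remain to be found.

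**Tight Packings and Efficiency.** We do not know if looseness can be removed from Theorem 3 when corrections must stay inside the image. This seems to require understanding the densest packings of components with prescribed numbers of holes. We also do not know if polynomially many queries suffice for all intrinsic properties. Our bounds concern queries only, since an intrinsic property need not even be decidable.

**Higher Dimensions.** In three dimensions, the homeomorphism type of a solid can record how its cavities are knotted and linked. Whether intrinsic properties remain testable there is open.
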